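# One for the Price of 2 + 2/t: Paying as You Go for Unweighted Feedback Vertex Set

Claude

*Autonomous unpublished manuscript*

## Abstract

The local-ratio principle is often described as a sequence of purchases, each costing two units and lowering the optimum by one. For Vertex Cover this is literally true. The local-ratio algorithms for Feedback Vertex Set are different: they learn what they have paid only after a final removal loop. We ask what one unit of the optimum costs when every purchase is small and final.

We answer this for graphs with unit weights. For every fixed $t$, we give a randomized polynomial-time algorithm that deletes between 1 and $t$ vertices, whose expected number is at most $2+2/t$ times the expected decrease of the optimum. The best factor previously known was 4. Unless NP = RP, no such algorithm achieves a factor below $2+2/(t+7)$. Under this assumption the price is therefore $2+2/t-O(1/t^2)$, and it is never exactly two.

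As applications we obtain a randomized $(2+\epsilon)$-approximation with no removal loop, and we turn any exact $c^k n^{O(1)}$-time algorithm into a randomized $\beta$-approximation running in time $c^{(2-\beta+\epsilon)k}n^{O(1)}$, for $1<\beta<2$.

**Keywords:** Approximation Algorithm, Local Ratio, Feedback Vertex Set, Randomized Greedy, Parameterized Approximation.

## 1 Introduction

Bar-Yehuda [3] explains approximation algorithms for covering problems by comparing two rates: the rate of payment and the rate at which the optimum falls. His algorithm Random-Greedy shows the idea in its simplest form. With unit weights, it deletes a vertex chosen with probability proportional to its degree. This costs one unit and lowers the minimum vertex cover by at least one half in expectation. The guarantee holds whenever we choose to stop.

For Feedback Vertex Set (FVS), the same paper obtains the ratio 2 by a different accounting, due to Bafna, Berman and Fujito [2]. Vertices are selected tentatively, and only those that survive a removal loop are paid for. An interrupted run has no guarantee on the vertices selected so far.

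Is this an accident of the method? Can we buy a few vertices, once and for all, so that the minimum feedback vertex set falls by half their number?

We show that with unit weights this is almost possible, and we determine the surcharge up to lower-order terms. Fix a bound $t$ on the number of vertices in a purchase.

- A randomized polynomial-time algorithm pays at most $2+2/t$ per unit of the optimum, in expectation (Theorem 4).
- Unless NP = RP, no such algorithm pays less than $2+2/(t+7)$ on all graphs (Theorem 11).

The saving comes from vertices that are not bought. A subtree with $j$ vertices in a cubic graph has $j+2$ outgoing edges. If we buy the outer ends of $j+1$ of them, the subtree lies on no cycle, and the optimum no longer needs any of its vertices. The work lies in finding a distribution of such purchases that is good in an arbitrary graph, with unequal degrees and short cycles, without knowing the optimum.

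### 1.1 Sampling Steps Overview

Becker, Bar-Yehuda and Geiger [4] showed that, after simple reductions, a vertex sampled by degree lies in a fixed minimum FVS with probability at least $1/4$. This gives the price 4. We know of no earlier improvement for purchases of any bounded size. Jana, Lokshtanov, Mandal, Rai and Saurabh [19] and Esmer and Kulik [12] base parameterized approximations on this rule. Our definition of a step extends the single-vertex *sampling steps* of [12].

Deterministic steps of this kind underlie the fidelity preserving transformations of Fellows, Kulik, Rosamond and Shachnai [14], which apply to problems with obstructions of bounded size. The antlers of Donkers and Jansen [11] give lossless purchases for FVS, in those graphs that contain one.

The 2-approximations for FVS in [2, 5, 9] all use a removal loop. The recent algorithm of Chandrasekaran, Chekuri and Kulkarni [8] uses iterative rounding, which charges purchases to a linear program rather than to the optimum.

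Our lower bound is related to the hardness of approximating NP witnesses [13, 21]. We need two additional properties. Every small set of vertices must be uninformative, and deleting vertices outside the optimum must not make another solution much cheaper. We encode values by intersecting families, in the spirit of Dinur and Safra [10], and hide them by the method of Goldreich and Levin [16].

### 1.2 Definitions

Graphs are undirected and all vertex weights are 1. We write $N(v)$ for the neighbors of $v$ and $d(v)$ for its degree. For a vector $x$ and a set $S$, let $x(S)=\sum_{v\in S}x_v$.

A set $F$ is an *FVS* of $G$ if $G-F$ is a forest, and $\mathrm{OPT}(G)$ is the minimum size of an FVS. The *gain* of a vertex set $X$ is

$$\mathrm{gain}(X)=\mathrm{OPT}(G)-\mathrm{OPT}(G-X).$$

A *$t$-step* is a randomized polynomial-time algorithm that receives a graph containing a cycle and returns a vertex set $X$ with $1\le |X|\le t$. It has *price* $r$ if, on every input,

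$$\mathrm{E}[\,|X|\,]\le r\cdot \mathrm{E}[\mathrm{gain}(X)].$$

### 1.3 Overview

Section 2 bounds the gain by a linear function of the unknown optimum. Section 3 shows that a fractional vector which admits no good purchase can be separated from all feedback vertex sets. Section 4 turns this into a $t$-step, and Section 5 gives the applications. Section 6 proves the lower bound.

## 2 Pay for a Set, Collect Its Closure

We first apply the usual reductions for as long as possible. Delete a vertex of degree at most 1, or replace a loopless vertex of degree 2 by an edge joining its neighbors. The resulting multigraph $H$ satisfies $\mathrm{OPT}(H)=\mathrm{OPT}(G)$, and every FVS of $H$ is an FVS of $G$. Hence a set gains at least as much in $G$ as in $H$.

If $H$ has a loop, buying its vertex has price 1. If $H$ has two parallel edges, buying a random one of their two ends has price at most 2. So until the end of Section 4, we assume that $G=(V,E)$ is simple and has minimum degree at least 3. Let $n=|V|$.

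The *closure* $\mathrm{cl}(X)$ is obtained from $X$ by repeatedly adding a vertex that has at most one neighbor outside the current set. No cycle of $G-X$ meets $\mathrm{cl}(X)$. Thus, if $F$ is an FVS of $G$, then $F\setminus \mathrm{cl}(X)$ is an FVS of $G-X$.

**The Closure Observation:** If $F^*$ is a minimum FVS, then $\mathrm{gain}(X)\ge |F^*\cap \mathrm{cl}(X)|$.

Put $r=2+2/t$ and $\lambda=1/(t+1)$. We think of a vector $x\in[0,1]^V$ as a guess at $F^*$, and call it *thin* if $r\cdot x(\mathrm{cl}(X))\le |X|$ whenever $|X|\le t$. Equivalently,

$$(1-\lambda)|X|-2x(R)\ge 0\qquad\text{whenever } |X|\le t \text{ and } R\subseteq \mathrm{cl}(X). \tag{1}$$

A guess that is not thin suggests a purchase. We show next that a thin guess can be refuted.

## 3 Separating a Thin Vector

Fix a thin vector $x$. For adjacent vertices $u,v$ define

$$a_u=1-2x_u,\qquad s(u,v)=\max\{0,\;1-a(N(u)\setminus\{v\})\},\qquad m(u,v)=a_u-\tfrac12 s(u,v).$$

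Here $a_u$ is the net cost of buying $u$, and $s(u,v)$ is what we can save by instead buying all neighbors of $u$ except $v$. Let $\nu(u,v)=d(u)-1$ if $s(u,v)>0$, and $\nu(u,v)=1$ otherwise.

Applying (1) to single vertices gives $\lambda\le a_u\le1$. If $s(u,v)>0$, then $\lambda(d(u)-1)<1$, so $d(u)-1\le t$. We may then apply (1) to $X=N(u)\setminus\{v\}$ and $R=X\cup\{u\}$. In all cases we obtain

$$m(u,v)\ \ge\ a_u-s(u,v)\ \ge\ \lambda\,\nu(u,v),\qquad\text{and hence}\qquad m(u,v)\ge a_u/2. \tag{2}$$

### 3.1 The Forest Inequality

**Lemma 1:** *Every FVS $F$ satisfies $\sum_{u\in F}\sum_{v\in N(u)}m(u,v)\ge 2x(V\setminus F)$.*

**Proof:** Root every component of $G-F$. Let $Y$ induce a subtree of $G-F$, and let $K(Y)$ be the set of children of vertices of $Y$ that lie outside $Y$. Define

$$c(Y)=a(K(Y))+\sum_{v\in Y}\ \sum_{u\in F\cap N(v)}m(u,v)-2x(Y).$$

It suffices to prove $c(Y)\ge0$ for all such $Y$. The lemma then follows by summing over the components of $G-F$, since $m\ge0$.

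Let $U$ be the set of vertices $u\in F$ that have exactly one neighbor $v_u$ in $Y$ and satisfy $s(u,v_u)>0$. Let $B$ consist of $K(Y)$ and all other vertices of $F$ that have a neighbor in $Y$. Define

$$\mathrm{size}(Y)=|B|+\sum_{u\in U}(d(u)-1).$$

*Claim: if $\mathrm{size}(Y)\le t$, then $c(Y)\ge\lambda\cdot \mathrm{size}(Y)$.*

Start with $X=R=B$, and process the vertices $u\in U$ in any order. If $u\in R$, do nothing. Otherwise, add $N(u)\setminus(R\cup\{v_u\})$ to both $X$ and $R$, and then add $u$ to $R$. So far $R$ is disjoint from $Y$. Finally, add $Y$ to $R$.

We have $|X|\le \mathrm{size}(Y)\le t$. Also $R\subseteq \mathrm{cl}(X)$, because the vertices of $Y$ enter the closure from the leaves upward. So (1) applies. We bound the contributions to its left-hand side.

- A vertex $u\in B$ contributes $a_u-\lambda$. If $u\in F$, then $a_u\le\sum_{v\in Y\cap N(u)}m(u,v)$. Indeed, either the sum has a single term and its $s$ is zero, or it has at least two terms and (2) applies.
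- A vertex $u\in U$ contributes at most $a_u-s(u,v_u)-\lambda(d(u)-1)$, since $a_z\geq\lambda$ for every neighbor $z$ that was already in $R$. This bound is nonnegative by (2), so it also holds when $u$ is skipped. It is at most $m(u,v_u)-\lambda(d(u)-1)$.
- The set $Y$ contributes $-2x(Y)$.

The total is at most $c(Y)-\lambda\cdot\mathrm{size}(Y)$, which proves the claim.

Now suppose that $c(Y)<0$, with $|Y|$ as small as possible. For $w\in Y$, let $Y_w$ consist of $w$ and its descendants in $Y$. If $w$ is not the top vertex of $Y$, then

$$c(Y)=c(Y\setminus Y_w)-a_w+c(Y_w),$$

so minimality gives $c(Y_w)<a_w$. This also holds for the top vertex. Thus $c(Y_w)+2x_w<1$ for all $w\in Y$.

We prove $\mathrm{size}(Y_w)\le t$ by induction from the leaves upward. Let $z$ range over the children of $w$, and $u$ over $F\cap N(w)$. Then

$$
\begin{aligned}
1&>c(Y_w)+2x_w\\
&=\sum_{z\in Y}c(Y_z)+\sum_{z\notin Y}a_z+\sum_u m(u,w)\\
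&\ge\lambda\Big(\sum_{z\in Y}\mathrm{size}(Y_z)+\sum_{z\notin Y}1+\sum_u\nu(u,w)\Big) &&\text{[induction, the claim and (2)]}\\
&\ge\lambda\cdot\mathrm{size}(Y_w).
\end{aligned}
$$

In the last line, a vertex of $F$ with one neighbor in $Y_w$ counts equally on both sides, and a vertex with several neighbors counts only 1 in $\mathrm{size}(Y_w)$. Hence $\mathrm{size}(Y_w)<t+1$.

In particular $\mathrm{size}(Y)\le t$, and the claim contradicts $c(Y)<0$. □

### 3.2 A Weight Function that Refutes the Guess

We will add the forest inequality to the standard degree inequality and evaluate the sum at $x$ itself. The following estimate handles the differences between neighboring vertices. Let $\psi(z)=z-\ln(1+z)$, which is convex and increasing on $[0,1]$.

**Lemma 2:** *For every integer $d\ge3$ and all $a,\mu\in[0,1]$,*

$$(d-1)a^2-a+\tfrac d2(1-a)\max\{0,1-(d-1)\mu\}\ \ge\ d\,\big(\psi(a)-\psi(\mu)\big).$$

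**Proof:** Let $p=1/(d-1)$, $\sigma=\max\{0,1-\mu/p\}$ and $\phi(a)=(d-1)a^2-a-d\psi(a)$. We must show that

$$Q=\phi(a)+\tfrac d2(1-a)\sigma+d\psi(\mu)\ge0.$$

We have $\psi'(p)=1/d$, so $\phi(p)=-d\psi(p)$ and $\phi'(p)=0$. Moreover $\phi''(a)=2(d-1)-d/(1+a)^2\ge d-2$. Therefore

$$Q\ \ge\ \tfrac{d-2}{2}(a-p)^2+\tfrac d2(1-a)\sigma-d\big(\psi(p)-\psi(\mu)\big).$$

This settles the case $\mu\ge p$. If $\mu<p$, convexity gives $d(\psi(p)-\psi(\mu))\le p-\mu=p\sigma$. So we are done unless $\mu<p$ and $a>1-\frac{2}{d(d-1)}$, which we now assume.

If $d\ge4$, then $a-p\ge\frac12$. The quadratic term is at least $\frac14$, while $d\psi(p)\le dp^2/2\le\frac29$.

If $d=3$, put $b=1-a<\frac13$. Here $\phi(1)=3\ln2-2>0.079$, $\phi'(1)=\frac32$, and $\phi''\ge2.92$ on $[\frac23,1]$. Thus $\phi(a)\ge0.079-\frac32b+1.46b^2$. The ratio $\psi(\mu)/\mu^2=\int_0^1\frac{z\,dz}{1+\mu z}$ is decreasing and exceeds $\frac38$ at $\mu=\frac12$. Hence

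$$Q\ \ge\ 0.079+1.46b^2-3b\mu+\tfrac98\mu^2\ \ge\ 0.079-0.54b^2\ >\ 0.\qquad\square$$

Define a weight function and a threshold by

$$\delta(u)=d(u)-1+2x_u+\sum_{v\in N(u)}m(u,v),\qquad L=|E|-|V|+2x(V). \tag{3}$$

Note that $0\le\delta(u)\le2n$.

**Theorem 3:** ***The Separation Theorem:*** *If $x$ is thin, then $\delta(F)\ge L+1$ for every FVS $F$, while $\sum_u\delta(u)x_u\le L$.*

**Proof:** Counting the edges of the forest $G-F$ gives $\sum_{u\in F}(d(u)-1)\ge|E|-|V|+1$, as in [2, 9]. Adding Lemma 1 proves the first assertion.

For the second, let $\mu_u$ be the average of $a$ over $N(u)$, and let $S_u=\sum_{v\in N(u)}s(u,v)$. Then $S_u\ge d(u)\max\{0,1-(d(u)-1)\mu_u\}$. Substituting $x_u=(1-a_u)/2$ in (3), we get

$$
\begin{aligned}
2\Big(L-\sum_u\delta(u)x_u\Big)&=\sum_u\Big[(d(u)-1)a_u^2-a_u+\tfrac12(1-a_u)S_u\Big]\\
&\ge\sum_u d(u)\big(\psi(a_u)-\psi(\mu_u)\big) &&\text{[Lemma 2]}\\
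&\ge\sum_u d(u)\psi(a_u)-\sum_u\sum_{v\in N(u)}\psi(a_v) &&\text{[convexity]}\\
&=0.
\end{aligned}
$$

□

## 4 A Step of Price 2 + 2/t

The algorithm improves its guess by online gradient descent [23]. It records the purchases suggested along the way and returns one of them. Let $\gamma=1/(4n^2)$ and $\kappa=\gamma/(4n^3)$.

**Algorithm Step$_t$** $(G=(V,E))$

> Let $y=0\in[0,1]^V$, and start with an empty list
>
> Repeat $J=65n^8$ times:
> - If some $X$ with $1\le|X|\le t$ has $r\cdot y(\mathrm{cl}(X))\ge|X|+\gamma$, append $X$ to the list and let $h(z)=r\cdot z(\mathrm{cl}(X))-|X|$
> - Otherwise, compute $\delta$ and $L$ for $x=y/(1+\gamma)$, and let $h(z)=L+1-\sum_u\delta(u)z_u$
> - Replace $y$ by $y-\kappa\nabla h$, truncating each coordinate to $[0,1]$
>
> Return a uniformly random entry of the list

**Theorem 4:** *For every fixed $t\ge1$, Algorithm Step$_t$, preceded by the reductions of Section 2, is a $t$-step of price $2+2/t$ for unit-weight FVS. Its running time is $n^{O(t)}$.*

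**Proof:** In every round $h(y)\ge\gamma$. This is immediate in the first case. In the second case $x$ is thin, and Theorem 3 gives

$$h(y)\ge1-\gamma\sum_u\delta(u)x_u\ge1-2n^2\gamma\ge\gamma.$$

In both cases $\|\nabla h\|^2\le4n^3$.

Let $z$ be the incidence vector of a minimum FVS $F^*$, and let $y'$ be the updated guess. Truncation does not increase the distance to $z$, so

$$\|y'-z\|^2\le\|y-z\|^2-2\kappa\big(h(y)-h(z)\big)+4n^3\kappa^2\le\|y-z\|^2+2\kappa h(z)-\kappa\gamma.$$

Summing over the rounds gives $2\kappa\sum h(z)\ge\kappa\gamma J-n>0$. By Theorem 3, rounds of the second kind have $h(z)\le0$. Hence the list is nonempty, and

$$\sum_{X\text{ in the list}}\big(r\,|F^*\cap \mathrm{cl}(X)|-|X|\big)>0.$$

The Closure Observation now gives the price.

Each round examines $n^{O(t)}$ sets. The update is piecewise affine in $y$ and adds $O(\log(nt))$ bits to a common denominator, so all numbers have polynomial length. □

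## 5 Paying as You Go

### 5.1 A Random Greedy Algorithm for FVS

**Algorithm Buy$_t$** $(G)$

> $C=\emptyset$
>
> While $G-C$ has a cycle, add to $C$ the set returned by the $t$-step of Theorem 4 on $G-C$
>
> Return $C$

**Corollary 5:** *Stop Algorithm Buy$_t$ by any rule that depends only on the purchases made so far. Then $\mathrm{E}[|C|]\le(2+2/t)\,\mathrm{E}[\mathrm{gain}(C)]$. In particular, a complete run is a randomized $(2+2/t)$-approximation for unit-weight FVS.*

**Proof:** Apply Theorem 4 to each iteration, conditioned on the past. There are at most $n$ iterations, and their gains add up to $\mathrm{gain}(C)$. □

### 5.2 Parameterized Approximation

For Vertex Cover, an exact $c^kn^{O(1)}$-time algorithm yields a $\beta$-approximation in time $c^{(2-\beta)k}n^{O(1)}$ [7, 14]. We obtain the analogous statement for FVS.

**Corollary 6:** *Suppose that an FVS of size at most $k$, when one exists, can be found with constant probability in time $c^kn^{O(1)}$. Fix $1<\beta<2$ and $\epsilon>0$. Then, whenever $\mathrm{OPT}(G)\le k$, an FVS of size at most $\beta k$ can be found with probability at least $\frac12$ in time $c^{(2-\beta+\epsilon)k}n^{O(1)}$.*

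**Proof:** Take a small constant $\theta>0$, choose $t$ with $1/r\ge\frac12-\theta$, and let $B=(\beta-1)k/(\frac12+2\theta)$. Run Buy$_t$ until $|C|\ge B-t$ or no cycle remains. Then $|C|\le B$.

The variable $Z=\mathrm{gain}(C)-(\frac12-\theta)|C|$ is at most $B$, and its mean is nonnegative by Corollary 5. So $Z\ge-\theta B$ with probability at least $\theta/(1+\theta)$.

In that event $|C|-\mathrm{gain}(C)\le(\beta-1)k$, so $C$ together with an optimum of $G-C$ has size at most $\beta k$. Moreover, either $G-C$ is a forest, or

$$\mathrm{OPT}(G-C)\le k-(\tfrac12-2\theta)B+t\le(2-\beta+\epsilon)k+t$$

for $\theta$ small enough. Run the exact algorithm on $G-C$ with all parameters up to this bound, and repeat the whole procedure a constant number of times. □

With the exact algorithm of Li and Nederlof [20], for which $c=2.7$, Esmer and Kulik [12, Theorem 4.2] obtain the base $2.7\,(1.3/3)^{\beta-1}$ for $\beta<1.402$, and $3^{2-\beta}$ otherwise. With the same exact algorithm, Corollary 6 gives a smaller base for every $1<\beta<2$. It gives 2.445 instead of 2.483 at $\beta=1.1$, and 1.644 instead of 1.732 at $\beta=1.5$.

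## 6 The Surcharge Is Necessary

Fix $t$, and put

$$q=\lceil t/2\rceil+3,\qquad D=2q+1,\qquad d=2q+2\ge t+8,\qquad \xi=q/D.$$

We construct graphs in which no vertex can be efficiently predicted to lie in the optimum with probability noticeably above $\xi$, and in which wrong guesses gain very little.

### 6.1 A Graph with $D$ Large Independent Sets

The *odd graph* $O$ has the $q$-subsets of $\mathbb Z_D$ as vertices, with disjoint sets adjacent. It is connected and $(q+1)$-regular, and its least eigenvalue is $-q$. By the Erdős–Ko–Rado theorem, its only independent sets of size $\xi|O|$ are the $D$ families $\{A:\sigma\in A\}$; see [15] for these facts. The *label* of an edge $AB$ is the unique element outside $A\cup B$.

We form a graph $\Lambda$ as follows. Replace each vertex $A$ of $O$ by a *fiber* of $M$ vertices, said to have *type* $A$. Replace each edge by two perfect matchings between the corresponding fibers. Thus $\Lambda$ is $d$-regular and has $n_0=M|O|$ vertices.

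The two matchings over an edge form disjoint cycles. We call these cycles *rings* and give them the label of the edge. Let $F_\sigma$ be the set of vertices whose type contains $\sigma$. It is independent and has size $f_0=\xi n_0$. The graph $\Lambda-F_\sigma$ is the disjoint union of the rings with label $\sigma$.

**Lemma 7:** *There is $\theta>0$, depending only on $q$, such that for every $g$ and all large $M$ the matchings can be chosen so that:*

*(a) $\Lambda$ has girth greater than $g$;*

*(b) on functions that sum to zero on every fiber, all adjacency eigenvalues are at least $-(2q-1)$;*

*(c) every set $U$ of at most $\theta M$ vertices spans at most $\frac32|U|$ edges.*

**Proof:** Choose the matchings independently and uniformly. Then $\Lambda$ is a random lift of a fixed connected, loopless, $d$-regular multigraph.

In such a lift, the numbers of cycles of the lengths up to $g$ converge to independent Poisson variables [17, Section 5]. So (a) holds with probability bounded away from zero.

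With probability tending to 1, the eigenvalues in (b) have absolute value at most $2\sqrt{d-1}+o(1)$ [6]. Since $q\ge4$, we have $2\sqrt{d-1}<2q-1$.

For $\theta\le\frac12$, the probability that (c) fails is at most

$$\sum_{1\le u\le\theta M}\binom{n_0}{u}2^{du}\Big(\frac{2u}{M}\Big)^{3u/2}\le\sum_{1\le u\le\theta M}\Big(C\sqrt{u/M}\Big)^u,$$

where $C$ depends only on $q$. This tends to zero if $C\sqrt\theta\le\frac12$. □

The next lemma is a stable form of Hoffman's bound.

**Lemma 8:** *There is $\eta>0$, depending only on $q$, with the following property. Suppose that $\Lambda$ satisfies (b), and that a set $F$ spans at most $\eta n_0$ edges and has $\big||F|-f_0\big|\le\eta n_0$. Then $|F\triangle F_\sigma|\le\theta M$ for some $\sigma$.*

**Proof:** Write $1_F=\mu+f_1+f_2$, where $\mu=|F|/n_0$, the function $f_1$ is constant on fibers and has mean zero, and $f_2$ sums to zero on each fiber. With norms normalized by $n_0$, we have $\|f_1\|^2+\|f_2\|^2=\mu-\mu^2$. Evaluating the adjacency form at $1_F$ gives

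$$2\eta\ \ge\ d\mu^2-2q\|f_1\|^2-(2q-1)\|f_2\|^2\ =\ 2D\mu(\mu-\xi)+\|f_2\|^2.$$

Thus $\|f_2\|^2\le(2D+2)\eta$.

Let $\pi_A$ be the fraction of the fiber of $A$ that lies in $F$. Then $\|f_2\|^2$ is the average of $\pi_A(1-\pi_A)$, so each $\pi_A$ is within $O_q(\eta)$ of 0 or 1. For small $\eta$, exactly $\xi|O|$ types have $\pi_A$ near 1. These types are independent in $O$, since otherwise $F$ would span nearly $2M$ edges. The Erdős–Ko–Rado theorem completes the proof. □

### 6.2 A Rigid Gadget

Choose $\ell$ large in terms of $q$, let $g=3(4\ell+1)$, and then choose $M$ large. Take $\Lambda$ from Lemma 7. We modify it in three stages.

**Anchors.** Divide each ring into arcs of between $\ell$ and $2\ell$ vertices. From each arc choose two *anchors*, one of each of its two types, so that any two chosen anchors are at distance at least 5.

To see that this is possible, recall Haxell's theorem [18]: a graph of maximum degree $\Delta$ whose vertices are partitioned into classes of size at least $2\Delta$ has an independent transversal. Apply it to the pairs (arc, vertex of the arc), joining two pairs when their vertices are within distance 4. The degree is at most $(q+1)d^5$. There is one class for each arc and each of its types, of size at least $\lfloor\ell/2\rfloor$.

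There are at most $2(q+1)n_0/\ell$ anchors in all, and at least $M/\ell$ of each type.

**Legs.** Orient every ring. For every anchor and every ring through it, delete the edge between the anchor's first and second successors on that ring. By the girth and the spacing of the anchors, the deleted edges form a matching. Their number is

$$c_0\le2(q+1)^2n_0/\ell\le\eta n_0/2.$$

The rings break into paths, called *legs*. Each leg has at most $4\ell$ vertices and contains exactly one anchor.

**Ports and trunk.** Designate $3D^4(t+13)$ anchors of each type as *ports*, with all ports at pairwise distance greater than $8\ell$ in $\Lambda$. This can be done greedily for large $M$. Add a new path, the *trunk*, with one vertex for each remaining anchor, and join each trunk vertex to its anchor.

Call the resulting graph $\Gamma$. It depends only on $t$. For every $\sigma$ it has the following two properties.

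1. $\Gamma-F_\sigma$ is a forest. One component, $T_\sigma$, is the trunk with legs hanging from it, and has maximum degree at most 3. Every other component is a leg containing exactly one port.
2. Every $u\in F_\sigma$ has at least $d-2$ edges to legs of $T_\sigma$.

For the second property, note that at most one of the $d$ edges of $\Lambda$ at $u$ was deleted. At most one leads to a leg of $\Gamma-F_\sigma$ with a port, by the girth and the spacing of the ports.

**Lemma 9:** *Let $F$ be an FVS of $\Gamma$ with $|F|\le f_0+t$. Then there is $\sigma$ such that $|F_\sigma\setminus F|\le3$, and every $X\subseteq F$ with $|X|\le t$ satisfies*

$$|F\setminus X|\ \ge\ f_0-|X\cap F_\sigma|-\tfrac14|X\cap\mathrm{trunk}|.$$

*In particular, $\mathrm{OPT}(\Gamma)=f_0$.*

**Proof:** Let $F'=F\cap V(\Lambda)$, and let $e(F')$ be the number of edges it spans in $\Lambda$. The graph $\Lambda-F'$ has exactly $dn_0/2-d|F'|+e(F')$ edges. It is a forest plus at most $c_0$ edges, so

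$$0\le e(F')\le(d-1)(|F'|-f_0)+c_0.$$

For large $M$, Lemma 8 therefore gives $\sigma$ with $|F'\triangle F_\sigma|\le\theta M$.

Let $S=F_\sigma\setminus F$ and $Z=F\setminus F_\sigma$, of sizes $s$ and $z$. Then $z\le s+t$. If $s=0$ the conclusion is immediate, so assume $s\ge1$. For each vertex of $S$, fix $d-2$ edges to legs of $T_\sigma$ and call them *active*.

The tree $T_\sigma$, together with $S$ and the active edges, has cycle rank $(d-3)s$. Removing $Z$ leaves a forest, and removing a vertex of degree $i\geq 1$ lowers the cycle rank by at most $i-1$. By (c), at most $\frac32(s+z)$ active edges end in $Z$. Hence

$$(d-3)s\le2z+\tfrac32(s+z)\le5s+\tfrac72t.$$

Since $d-8\ge t$, we get $s\le3$.

Call a leg of $T_\sigma$ *hit* if $Z$ contains one of its vertices or the trunk vertex from which it hangs. At most $z$ legs are hit. When the legs are contracted, the active edges form a forest: a cycle would give a cycle of length at most $3(4\ell+1)$ in $\Lambda$. So at most $s+z-1$ active edges lead to hit legs.

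Let $j=|Z\cap\mathrm{trunk}|$. The remaining legs of $T_\sigma$ and the surviving trunk vertices form at most $j+1$ trees, all disjoint from $F$. Since $\Gamma-F$ is a forest, at most $s+j$ active edges lead to them. Adding the two bounds gives

$$(d-4)s\le z+j. \tag{4}$$

Finally, let $b=s-|Z\setminus X|$ and $j_X=|X\cap\mathrm{trunk}|$. Then $|F\setminus X|=f_0-|X\cap F_\sigma|-b$, so we must show $4b\le j_X$. We may assume $b\ge1$. We have $z+j\le t+j_X+2(s-b)$ and $s\ge b$. Together with (4), this gives

$$t+j_X\ \ge\ (d-6)s+2b\ \ge\ (d-4)b\ \ge\ t+4b.\qquad\square$$

### 6.3 Hiding the Optimum

Consider a system of constraints on variables over $\mathbb Z_D$. Suppose that each constraint involves between two and four variables, and each variable occurs in at most three constraints.

We build a simple graph $G$ with one copy $\Gamma_v$ of $\Gamma$ for each variable $v$. For every constraint on variables $v_1,\dots,v_j$ and every tuple $(\sigma_1,\dots,\sigma_j)$ that it forbids, we add $t+13$ cycles made of new edges. Each cycle has $2j$ vertices: two ports in each $\Gamma_{v_i}$, whose types form an edge of $O$ with label $\sigma_i$. There are enough ports to use none of them twice. The two ports in $\Gamma_{v_i}$ both avoid $F_\sigma$ exactly when $\sigma=\sigma_i$.

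**Lemma 10:** *Suppose that the system has a unique solution $\sigma^*$. Let $F^*$ be the union of the sets $F_{\sigma^*_v}$ in the copies $\Gamma_v$, and let $W$ be the set of all trunk vertices. Then every $X$ with $|X|\le t$ satisfies*

$$\mathrm{gain}(X)\le|X\cap F^*|+\tfrac14|X\cap W|.$$

**Proof:** Each component of $\Gamma_v-F^*$ contains at most one port. So a cycle of $G-F^*$ would have to be one of the added cycles. But $F^*$ meets all of these, because $\sigma^*$ is a solution. Hence $F^*$ is an FVS, and it is minimum by Lemma 9.

Let $F$ be the union of $X$ and a minimum FVS of $G-X$. Then $|F|\le|F^*|+t$. Every copy $\Gamma_v$ contains at least $f_0$ vertices of $F$, and the excesses sum to at most $t$. Thus Lemma 9 assigns a value $\sigma_v$ to each variable.

Any four copies together contain at most $t+12$ vertices of $F$ outside their sets $F_{\sigma_v}$. These cannot meet $t+13$ disjoint cycles. Therefore the values $\sigma_v$ satisfy every constraint, and so they equal $\sigma^*$. Summing the inequality of Lemma 9 over the copies finishes the proof. □

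**Theorem 11:** *Fix $t\ge1$. Unless NP = RP, every $t$-step for unit-weight FVS, even on simple graphs, has price at least*

$$2+\frac1{\lceil t/2\rceil+3}\ \ge\ 2+\frac{2}{t+7}.$$

**Proof:** The stated bound is $1/\xi$. Suppose that a $t$-step has price $r'<1/\xi$, and let $\epsilon=1/r'-\xi>0$. By Valiant and Vazirani [22], it suffices to find, in randomized polynomial time, the satisfying assignment $w\in\{0,1\}^N$ of a 3-CNF formula that has exactly one.

For $\rho\in\mathbb Z_D^N$, introduce variables $y_0,\dots,y_N,p_1,\dots,p_N$ with the following constraints:

- $p_i-y_0\in\{0,1\}$ for every $i$;
- for every clause, the relevant values $p_i-y_0$ satisfy it;
- $y_i=y_{i-1}+\rho_i(p_i-y_0)$ for every $i\ge1$;
- $y_N=2y_0$.

The unique solution is

$$y_0=\langle\rho,w\rangle,\qquad p_i=\langle\rho+e_i,w\rangle,\qquad y_i=\langle\rho^{(i)},w\rangle,$$

where $e_i$ is a unit vector and $\rho^{(i)}$ is $\rho$ with its first $i$ coordinates doubled. Give each occurrence of a variable its own copy, and link the copies in a path of equality constraints. Now each variable occurs at most three times.

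Since $D$ is odd, the value of each variable $v$ has the form $\langle\beta_v(\rho),w\rangle$, where $\beta_v$ is a known and easily inverted bijection of $\mathbb Z_D^N$. Let $G_\rho$ be the graph of this system. Its vertex set $V$ has polynomial size and does not depend on $\rho$.

Run the step on $G_\rho$. Since $|X|\ge1$, we have $\mathrm{E}[\mathrm{gain}(X)]\ge\xi\,\mathrm{E}[|X|]+\epsilon$. Lemma 10 and $\xi\ge\frac14$ then give

$$\mathrm{E}\big[\,|X\cap F^*|-\xi\,|X\setminus W|\,\big]\ge\epsilon.$$

Average this over a uniform $\rho$, and let $\epsilon'=\epsilon/|V|$. Some vertex $u\notin W$, of type $A$ in a copy $\Gamma_v$, satisfies

$$\mathrm{E}\Big[1_{u\in X}\cdot\big(1_A(\langle\beta_v(\rho),w\rangle)-\xi\big)\Big]\ge\epsilon'.$$

For at least an $\epsilon'/2$ fraction of the step's random strings, the expectation over $\rho$ alone is at least $\epsilon'/2$. Fix such a string. Let $f(\alpha)\in\{0,1\}$ indicate whether $u\in X$ when $\rho=\beta_v^{-1}(\alpha)$. We can evaluate $f$ in polynomial time without knowing $w$.

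The function $1_A-\xi$ has mean zero on $\mathbb Z_D$. It is therefore a combination of nontrivial characters, with coefficients of modulus at most 1. Hence, for some nonzero $j\in\mathbb Z_D$,

$$\Big|\mathrm{E}_\alpha\big[f(\alpha)\,e^{2\pi i\langle\alpha,\,jw\rangle/D}\big]\Big|\ge\frac{\epsilon'}{2D}.$$

Given query access to a Boolean function on $\mathbb Z_D^N$, with $D$ fixed, one can compute a list containing all frequencies whose Fourier coefficient has modulus at least $\tau$, in randomized time polynomial in $N$ and $1/\tau$. This is the Goldreich–Levin algorithm [16] in its form for finite abelian groups [1]. With $\tau=\epsilon'/(2D)$, the list contains $jw$, whose support is the support of $w$.

We try every vertex $u$ with polynomially many random strings, and test the support of every listed vector against the formula. With high probability this finds $w$. □

**Remarks:** Two questions remain open.

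- The bounds of Theorems 4 and 11 differ by $O(1/t^2)$, which leaves a real gap for small $t$. For single vertices they are $4$ and $9/4$.
- Section 3 uses unit weights in an essential way. We make no claim that the price tends to 2 for general weights.
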